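\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}

\title{A Pigeonhole Proof of the Lower Bound for Extreme Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random search over hyperparameters is judged by the best configuration it finds.
Dividing its budget among $K$ sampling distributions is therefore an extreme bandit problem, in which only the smallest observed cost counts.
Nishihara, Lopez-Paz, and Bottou proved that any policy for this problem can be forced to use asymptotically $K$ times as many samples as an oracle that plays the best single arm.
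Their proof uses randomly chosen distributions with atoms at infinitely many scales.
We prove the same theorem with one fair coin and $K-1$ constant arms.
On these arms, the performance of every policy has an exact formula, and the theorem follows from the pigeonhole principle.
The conclusion is slightly stronger, since the ratio is at least $K$, with no error term, at infinitely many time horizons.
\end{abstract}

\section{Introduction}

To tune a learning algorithm by random search \citep{bergstra2012random}, one draws hyperparameters from a distribution, evaluates each draw, and keeps the draw with the lowest validation error.
Several distributions usually look plausible.
Given $K$ of them, we can sample each in turn, which matches the best of them after $K$ times as many evaluations.
One might hope that an adaptive strategy would eventually avoid this overhead.

\citet{nishihara2016} showed that in the worst case no strategy improves on the factor $K$.
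Their proof places atoms at the points $(8K)^{-(i!)^2}$ and assigns each atom to a random arm.
It compares the resulting problem with an averaged problem through an approximate form of Jensen's inequality, tracks the errors at each scale, and extracts one bad instance using Fatou's lemma.

We give a proof that needs none of these steps.
Let one arm be a fair coin with values in $\{0,1\}$, and let the others always return $1$.
Until a policy sees a $0$, it has no information about which arm is the coin, so it follows a fixed schedule.
After it sees a $0$, its choices no longer matter.
We put the coin on an arm that the schedule neglects.

Sections~\ref{sec:setting} and~\ref{sec:oracles} recall the definitions, and Section~\ref{sec:main} contains the whole proof.
The appendices give two extensions, on which the proof does not depend.

\section{The Extreme Bandit Setting} \label{sec:setting}

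We use the model and the notion of regret of \citet{nishihara2016}.
An instance is a tuple $\mu_1^K=(\mu_1,\ldots,\mu_K)$ of distributions on $[0,1]$, called arms.
The cost of arm $k$ at time $t \ge 1$ is $x_{k,t} \sim \mu_k$, and these costs are mutually independent.
A policy is a function $\pi$ from histories to arms.
At time $t$, it pulls the arm
\begin{equation*}
  k_t=\pi(k_1,\ldots,k_{t-1},x_{k_1,1},\ldots,x_{k_{t-1},t-1})
\end{equation*}
and observes $x_{k_t,t}$.
An oracle $\pi_*$ may also use knowledge of $\mu_1^K$ to choose its arms $k_t^*$.
We write
\begin{equation*}
  V_T=\E\left[\min_{t \le T} x_{k_t,t}\right]
  \qquad\text{and}\qquad
  V_T^*=\E\left[\min_{t \le T} x_{k_t^*,t}\right]
\end{equation*}
for the performance of the policy and of the oracle over the time horizon $T$.

\begin{definition}[extreme regret] \label{def:regret}
  The extreme regret of $\pi$ against $\pi_*$ at horizon $T$ is
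  \begin{equation*}
    R_T^{\pi,\pi_*}=\frac{1}{T}\min\left\{T' \ge 1 \,:\, V_{T'} \le V_T^*\right\},
  \end{equation*}
  where the minimum of the empty set is $\infty$.
  The policy has \emph{no extreme regret} if $\limsup_T R_T^{\pi,\pi_*} \le 1$ on every instance.
\end{definition}

In words, $R_T^{\pi,\pi_*}$ is the factor by which the policy's budget must be enlarged for it to catch up with the oracle.

\section{Oracle Models} \label{sec:oracles}

The lower bound is stated against an oracle that commits to one arm.

\begin{definition}[single-armed oracle] \label{def:oracle}
  Given the horizon $T$, the single-armed oracle pulls the same arm at every step, choosing that arm so that
  \begin{equation*}
    V_T^*=\min_k \E\left[\min_{t \le T} x_{k,t}\right].
  \end{equation*}
\end{definition}

Example~\ref{ex:round_robin} records the familiar reason why no lower bound against this oracle can exceed $K$.

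\begin{example} \label{ex:round_robin}
  Let $\pi$ cycle through the arms.
  Its first $KT$ samples include $T$ independent samples from every arm, so $V_{KT} \le V_T^*$.
  Hence $R_T^{\pi,\pi_*} \le K$ for every instance and every $T$.
\end{example}

\citet{nishihara2016} also consider the \emph{optimal oracle}, which minimizes $V_T^*$ over all policies, and the \emph{greedy oracle}, which maximizes the expected improvement at each step.
All three oracles will perform equally well on the instances in Section~\ref{sec:main}.
From here on, $\pi_*$ denotes the single-armed oracle.

\section{Main Result} \label{sec:main}

The second sentence of Theorem~\ref{thm:main} is the main theorem of \citet{nishihara2016}.
It rules out policies with no extreme regret whenever $K \ge 2$.

\begin{theorem} \label{thm:main}
  For every policy $\pi$, there is an instance $\mu_1^K$ on which $R_T^{\pi,\pi_*} \ge K$ for infinitely many $T$.
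  In particular, $\limsup_T R_T^{\pi,\pi_*} \ge K$ on this instance.
\end{theorem}

We need only $K$ candidate instances.
For $b \in \{1,\ldots,K\}$, define $\mu_1^K(b)$ by
\begin{equation*}
  \mu_b(b)=\tfrac12\delta_0+\tfrac12\delta_1
  \qquad\text{and}\qquad
  \mu_k(b)=\delta_1 \quad\text{for } k \ne b,
\end{equation*}
where $\delta_c$ is the point mass at $c$.
On these instances, the smallest observed cost is $0$ or $1$, so its expectation is the probability that every observed cost is $1$.
We compute this probability for the oracle in Lemma~\ref{lem:oracle} and for the policy in Lemma~\ref{lem:policy}, and we choose $b$ in Section~\ref{sec:proof}.

\subsection{Performance of the Oracle}

\begin{lemma} \label{lem:oracle}
  On the instance $\mu_1^K(b)$, we have $V_T^*=2^{-T}$.
\end{lemma}
\begin{proof}
  Arm $b$ returns $T$ ones in a row with probability $2^{-T}$.
  Every other arm does so with probability $1$.
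\end{proof}

\subsection{Performance of $\pi$}

Let $a_1,a_2,\ldots$ be the arms that $\pi$ pulls when every cost it observes is $1$, and let $N_k(n)$ count the appearances of arm $k$ among the first $n$ of them:
\begin{equation*}
  a_t=\pi(a_1,\ldots,a_{t-1},1,\ldots,1),
  \qquad
  N_k(n)=|\{t \le n \,:\, a_t=k\}|.
\end{equation*}
These quantities are not random, and they do not depend on $b$.

\begin{lemma} \label{lem:policy}
  On the instance $\mu_1^K(b)$, we have $V_n=2^{-N_b(n)}$ for every $n \ge 1$.
\end{lemma}
\begin{proof}
  Consider the events
  \begin{equation*}
    \{x_{k_t,t}=1 \text{ for all } t \le n\}
    \qquad\text{and}\qquad
    \{x_{a_t,t}=1 \text{ for all } t \le n\}.
  \end{equation*}
  On either event, induction on $t$ gives $k_t=a_t$ for all $t \le n$, so the two events are equal.
  The first has probability $V_n$.
  The second requires $N_b(n)$ specified independent fair coins to equal $1$, so it has probability $2^{-N_b(n)}$.
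\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sec:proof}

For each $T$, the $K$ numbers $N_k(KT-1)$ sum to $KT-1$, so one of them is less than $T$.
As there are finitely many arms, some fixed arm $b$ satisfies $N_b(KT-1)<T$ for infinitely many $T$.
Take the instance $\mu_1^K(b)$.
For each such $T$ and every $T'<KT$, Lemmas~\ref{lem:policy} and~\ref{lem:oracle} give
\begin{equation*}
  V_{T'}=2^{-N_b(T')} \ge 2^{-N_b(KT-1)} > 2^{-T}=V_T^*.
\end{equation*}
By Definition~\ref{def:regret}, this means that $R_T^{\pi,\pi_*} \ge K$. \qed

\section{Related Work}

The extreme bandit problem originates with \citet{cicirello2005}, under the name of the max $K$-armed bandit.
Algorithms for it were developed by \citet{streeter2006a,streeter2006b}, \citet{carpentier2014}, \citet{achab2017}, \citet{bhatt2021}, and \citet{baudry2022}.
The regret guarantees in this line of work place assumptions on the arms, and they compare expected extremes at a common horizon rather than the horizons needed to reach a common value.
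They do not conflict with Theorem~\ref{thm:main}.

The closest work is \citet{nishihara2016}, to whom Definition~\ref{def:regret} and the bound $\limsup_T R_T^{\pi,\pi_*} \ge K$ are due.
Theirs is the only earlier proof of that bound that we know of.
Our instances also have a precedent there.
The first example in their Section~2 pairs a Bernoulli arm with a point mass at $1$, in order to show that a ratio of expected costs is too sensitive a measure of regret.
Our observation is that the same arms prove their lower bound once the position of the Bernoulli arm is chosen against the policy.

The technique is a standard one.
Running a policy in an uninformative environment and then improving an arm that it seldom pulls is the idea behind classical bandit lower bounds, such as that of \citet{auer2002}.
\citet{david2015} likewise perturb an undersampled arm to prove a PAC lower bound for the max $K$-armed bandit.
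We also recall, from the work of Streeter and Smith (see also \citealp{streeter2007}), the remark that at a fixed horizon one cannot improve on uniform sampling when a single unknown arm gives an occasional nonzero payoff.
We have not verified the exact location of that remark, and we claim no credit for it.

\section{Discussion}

The original construction is designed so that the best arm keeps changing with the horizon.
Our proof shows that the factor $K$ does not depend on this feature.
On $\mu_1^K(b)$, we have $x_{b,t} \le x_{k,t}$ for all $k$ and $t$, so arm $b$ is best at every horizon.
The optimal oracle can do no better than to pull it throughout, and the greedy oracle pulls it until a $0$ appears.
Both therefore achieve $2^{-T}$, and Theorem~\ref{thm:main} holds against all three oracles.

Nor is the best arm hard to identify.
A policy that cycles through the arms finds it within $2K$ steps on average.
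The difficulty is that the expected minimum is determined entirely by the rare runs in which the policy has not yet found it.

This raises the question of whether the bound requires an atom at the smallest cost, or expected costs that decay exponentially.
The original construction has neither, and Appendix~\ref{app:density} shows that a repeated application of our argument gives the bound even for arms with bounded densities.
Randomizing the policy does not help either, as Appendix~\ref{app:random} shows.

\begin{thebibliography}{99}

\bibitem[Achab et~al.(2017)]{achab2017}
M.~Achab, S.~Cl\'emen\c{c}on, A.~Garivier, A.~Sabourin, and C.~Vernade.
Max $K$-armed bandit: On the ExtremeHunter algorithm and beyond.
arXiv:1707.08820, 2017.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

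\bibitem[Baudry et~al.(2022)]{baudry2022}
D.~Baudry, Y.~Russac, and E.~Kaufmann.
Efficient algorithms for extreme bandits.
In \emph{AISTATS}, 2022. arXiv:2203.10883.

\bibitem[Bergstra and Bengio(2012)]{bergstra2012random}
J.~Bergstra and Y.~Bengio.
Random search for hyper-parameter optimization.
\emph{Journal of Machine Learning Research}, 13:281--305, 2012.

\bibitem[Bhatt et~al.(2021)]{bhatt2021}
S.~Bhatt, P.~Li, and G.~Samorodnitsky.
Extreme bandits using robust statistics.
arXiv:2109.04433, 2021.

\bibitem[Carpentier and Valko(2014)]{carpentier2014}
A.~Carpentier and M.~Valko.
Extreme bandits.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Cicirello and Smith(2005)]{cicirello2005}
V.~A. Cicirello and S.~F. Smith.
The max $K$-armed bandit: A new model of exploration applied to search heuristic selection.
In \emph{AAAI}, 2005.

\bibitem[David and Shimkin(2015)]{david2015}
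Y.~David and N.~Shimkin.
The max $K$-armed bandit: PAC lower bounds and efficient algorithms.
arXiv:1512.07650, 2015.

\bibitem[Nishihara et~al.(2016)]{nishihara2016}
R.~Nishihara, D.~Lopez-Paz, and L.~Bottou.
No regret bound for extreme bandits.
In \emph{AISTATS}, PMLR 51:259--267, 2016. arXiv:1508.02933.

\bibitem[Streeter(2007)]{streeter2007}
M.~J. Streeter.
\emph{Using Online Algorithms to Solve NP-Hard Problems More Efficiently in Practice}.
PhD thesis, Carnegie Mellon University, 2007.

\bibitem[Streeter and Smith(2006a)]{streeter2006a}
M.~J. Streeter and S.~F. Smith.
An asymptotically optimal algorithm for the max $k$-armed bandit problem.
In \emph{AAAI}, pages 135--142, 2006.

\bibitem[Streeter and Smith(2006b)]{streeter2006b}
M.~J. Streeter and S.~F. Smith.
A simple distribution-free approach to the max $k$-armed bandit problem.
In \emph{Principles and Practice of Constraint Programming}, 2006.

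\end{thebibliography}

\appendix

\section{Randomized Policies} \label{app:random}

Policies in Section~\ref{sec:setting} are deterministic, as they are in \citet{nishihara2016}.
Theorem~\ref{thm:main} remains true if $\pi$ also reads a random seed that is independent of the costs.
The counts $N_k(n)$ are then functions of the seed.
Applying Lemma~\ref{lem:policy} conditionally on the seed, followed by Jensen's inequality, gives
\begin{equation*}
  V_n=\E\left[2^{-N_b(n)}\right] \ge 2^{-\E[N_b(n)]}
\end{equation*}
on the instance $\mu_1^K(b)$.
The numbers $\E[N_k(n)]$ are nondecreasing in $n$, and their sum over $k$ is $n$.
Section~\ref{sec:proof} uses nothing else about the counts, so it applies with $\E[N_k(n)]$ in place of $N_k(n)$.

\section{Arms with Bounded Densities} \label{app:density}

If every arm has a density of at most $2$, then $V_T^* \ge \int_0^{1/2}(1-2s)^T\,ds=\frac{1}{2(T+1)}$, so expected costs cannot decay exponentially.
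We show that the asymptotic lower bound survives this restriction.
The idea of hiding mass $\alpha_i$ near the cost $\alpha_i$, for a rapidly decreasing sequence $\alpha_i$, is taken from \citet{nishihara2016}.
We replace their averaging argument by the choice of a neglected arm at each scale.

\begin{proposition}
  For every policy $\pi$, deterministic or randomized, there is an instance whose arms all have densities bounded by $2$ and on which $\limsup_T R_T^{\pi,\pi_*} \ge K$.
\end{proposition}

\begin{proof}
  \emph{The instances.}
  Let $\alpha_0=1$ and $\alpha_i=2^{-i!}$ for $i \ge 1$.
  Then $\alpha_i \le \alpha_{i-1}/2$ for $i \ge 1$, and $\alpha_i=\alpha_{i-1}^i$ for $i \ge 2$.
  Take independent random variables $u_{k,t}$, uniform on $(\frac12,1]$, and $z_{i,t}$, Bernoulli with mean $\alpha_i$.
  Given arms $b_1,b_2,\ldots$ and $m \in \{0,1,\ldots,\infty\}$, define \emph{instance $m$} by the costs
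  \begin{equation*}
    x_{k,t}^{(m)}=u_{k,t}\cdot\min\Big(\{1\}\cup\{\alpha_i \,:\, 1 \le i \le m,\ b_i=k,\ z_{i,t}=1\}\Big).
  \end{equation*}
  The set is almost surely finite because $\sum_i \alpha_i<\infty$.
  Different pairs $(k,t)$ use disjoint collections of variables, so the costs within an instance are independent.
  For each $i \ge 0$, the minimum equals $\alpha_i$ with probability at most $\alpha_i$, in which case the cost is uniform on $(\alpha_i/2,\alpha_i]$.
  These intervals are disjoint, so every arm has a density of at most $2$.

  \emph{The choice of $b_i$.}
  For $i \ge 3$, define the real number $L_i$ by $(1-\alpha_i)^{L_i}=\alpha_i$, and set
  \begin{equation*}
    T_i=\lceil L_i\rceil,
    \qquad
    T_i'=\lfloor (1-2/i)KL_i\rfloor.
  \end{equation*}
  We have $L_i \le \log(1/\alpha_i)/\alpha_i \le \alpha_i^{-2}$.
  Also $L_i \to \infty$, so $T_i'/T_i \to K$.
  Put $b_1=b_2=1$.
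  For $i \ge 3$, run $\pi$ for $T_i'$ steps on instance $i-1$, which depends only on $b_1,\ldots,b_{i-1}$.
  Call this the \emph{reference run}.
  Choose $b_i$ to be an arm whose number $M_i$ of pulls in the reference run satisfies $\E[M_i] \le T_i'/K$.
  Below, $V$ and $V^*$ refer to instance $\infty$.

  \emph{The oracle.}
  Arm $b_i$ returns a cost of at most $\alpha_i$ whenever $z_{i,t}=1$, so
  \begin{equation*}
    V_{T_i}^* \le \alpha_i+(1-\alpha_i)^{T_i} \le 2\alpha_i.
  \end{equation*}

  \emph{The policy.}
  Let $A$ be the event that $z_{i,t}=0$ at every time $t$ at which the reference run pulls $b_i$.
  Let $B$ be the event that $z_{j,t}=0$ for all $j>i$ and $t \le T_i'$.
  The reference run is independent of the variables $z_{j,t}$ with $j \ge i$.
  Hence $A$ and $B$ are independent, and
  \begin{equation*}
    P(A)=\E\left[(1-\alpha_i)^{M_i}\right] \ge (1-\alpha_i)^{T_i'/K} \ge \alpha_i^{1-2/i}=\frac{\alpha_i}{\alpha_{i-1}^2}.
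  \end{equation*}
  Here the first inequality uses Jensen's inequality and the choice of $b_i$, and the second uses the definitions of $T_i'$ and $L_i$.
  A union bound gives
  \begin{equation*}
    1-P(B) \le T_i'\sum_{j>i}\alpha_j \le K\alpha_i^{-2}\cdot 2\alpha_i^{i+1},
  \end{equation*}
  which is at most $\frac12$ for large $i$.

  On $A \cap B$, induction on $t$ shows that for $T_i'$ steps the run of $\pi$ on instance $\infty$ pulls the same arms and sees the same costs as the reference run.
  All of these costs exceed $\alpha_{i-1}/2$.
  For large $i$, we obtain
  \begin{equation*}
    V_{T_i'} \ge \frac{\alpha_{i-1}}{2}\,P(A)\,P(B) \ge \frac{\alpha_i}{4\alpha_{i-1}} > 2\alpha_i \ge V_{T_i}^*.
  \end{equation*}
  Since $V_n$ is nonincreasing in $n$, it follows that $R_{T_i}^{\pi,\pi_*}>T_i'/T_i$ for large $i$, and the right-hand side tends to $K$.
\end{proof}

\end{document}
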